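# Transformations for Multiple Regression That Are Optimal on Every Scale

Claude

*Autonomous unpublished manuscript*

Fits obtained under different transformations of a response are usually compared through errors measured on different scales. We use a criterion that avoids this. A fit is called optimal if, for every increasing transformation $\theta$, it predicts the quantiles of $\theta(Y)$ at least as well as the best regression fitted directly to $\theta(Y)$. For compact convex classes of regression functions without ties, one transformation and one regression function achieve this on all scales at once. An alternating algorithm made of convex steps attains the same guarantee globally, on average over its iterates. For a $d$-dimensional class and any distribution, its excess risk on every scale is $O(\sqrt{d/N})$, the optimal order for one known scale. When some transformation makes the conditional quantiles additive, it estimates them at the minimax rate of additive regression, allowing heteroscedastic errors of unknown form and dependent data. Under identifiability conditions it recovers the true transformations at that rate.

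KEY WORDS: ACE; Additive models; Global convergence; Quantile regression.

## 1. INTRODUCTION

A regression model that fits badly on the recorded scale of the response often fits well on another. The classical ideal is

$$\theta(Y)=\sum_{j=1}^p\phi_j(X_j)+Z, \tag{1.1}$$

with $\theta$ increasing and $Z$ independent of $X=(X_1,\dots,X_p)$. Breiman and Friedman (1985) chose transformations to minimize the fraction of unexplained variance and showed that their ACE algorithm finds the global minimum. They also pointed out that when (1.1) holds, the minimizers are in general not the functions in (1.1). Our goal is a notion of optimality that is meaningful for any distribution, gives the right answer under (1.1), and can still be computed globally.

Let $Y$ take values in $[0,1]$. An unbounded response is rescaled so that the quantiles of interest lie in $(0,1)$, and values outside are moved to the nearer endpoint. This leaves those quantiles unchanged. A *scale* is a continuous nondecreasing map $\theta$ of $[0,1]$ onto itself.

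Choose a distribution $\nu$ of quantile levels, such as a point mass at $1/2$ or a uniform distribution. Let $U\sim\nu$ be independent of $(X,Y)$. Let $\mathcal Q$ be a convex class of functions $Q(x,u)$, such as the functions $\sum_j\phi_j(x_j)+q(u)$. With the check function $\rho_u(r)=r(u-1\{r<0\})$, put

$$L(\theta,Q)=E\rho_U\big(\theta(Y)-Q(X,U)\big).$$

Minimizing $L$ over $Q$ is quantile regression of $\theta(Y)$ on $X$ (Koenker and Bassett 1978). A *predictor* is a function $f(x,u)$ with values in $[0,1]$. Its risk on the scale $\theta$ is

$$R(\theta,f)=E\rho_U\big(\theta(Y)-\theta(f(X,U))\big).$$

We call $f^*=\psi^*(Q^*)$, with $\psi^*$ nondecreasing and $Q^*\in\mathcal Q$, *optimal* if

$$R(\theta,f^*)\le L(\theta,Q)\quad\text{for every scale }\theta\text{ and every }Q\in\mathcal Q. \tag{1.2}$$

The optimal transformation of the response is the inverse of $\psi^*$. Thus $f^*$ is as good as the untransformed regression on the raw scale, as good as the square root regression on the square root scale, and so on. Each rival is met on the scale that it chose.

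It is not evident that one fit can satisfy all of these demands. We prove the following.

1. Optimal transformations exist (Theorem 5.1). If some transformation makes the model correct, the optimal fit is the true one (Theorem 5.2).
2. An algorithm that alternates quantile regression with an update of the scale satisfies (1.2) to within $O(T^{-1/2})$, on average over $T$ passes (Theorem 5.3).
3. With no model assumed, competing on all scales has the same order of sampling error as competing on one (Theorem A.1).
4. When the model is correct, the algorithm attains fast rates governed by metric entropy (Theorem A.2). For additive models these are the minimax rates, and they extend to the transformations themselves (Corollaries 3.1 and 3.2).

Theorem A.2 applies to random designs, controlled designs, and autoregressions, the three settings of Breiman and Friedman. It does not require the conditional distributions to be indexed by a single function of $x$ or to be stochastically ordered.

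Section 2 describes the algorithm, Section 3 applies the theory to particular models, and Section 4 discusses its scope. The proofs are in Section 5, for a known distribution, and in Appendix A, for data.

There is much earlier work. Box and Cox (1964), Mu and He (2007), and Linton et al. (2008) take $\theta$ from a parametric family. Tibshirani (1988) modified ACE to stabilize the variance. Hothorn et al. (2014) fix the error distribution in advance. For unknown $\theta$ and independent errors of unknown distribution, Horowitz (1996) and Ye and Duan (1997) treat a linear right side, while Chiappori et al. (2015) and Colling and Van Keilegom (2019) smooth in all $p$ predictors jointly.

The closest statistical result is that of Horowitz and Mammen (2007). They obtain the optimal rate for an additive mean or quantile with an unknown smooth link. Their estimate is a near-global minimizer of a nonconvex criterion, and the backfitting they suggest is not shown to find it. Balabdaoui et al. (2024) report the same computational difficulty in the distributional single-index model.

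The closest algorithmic work concerns conditional means with a monotone link. The Isotron converges globally (Kalai and Sastry 2009; Kakade et al. 2011). Gopalan et al. (2022) introduced predictors that compete under many losses at once. Hu et al. (2024) used a regret bound to show that the Isotron iterates jointly form such a predictor for binary responses, with excess risk of order $N^{-1/2}$ at best. Our proof of Theorem 5.3 uses regret in the same way, but the gradient steps are taken in the transformation and the regression is solved exactly. Hu et al. ask whether a single model of the assumed form can always compete under all their losses. Theorem 5.1 provides such a model in our setting.

Finally, the linearity of $R$ in $\theta$, on which everything below rests, is known from forecast evaluation (Gneiting 2011; Ehm et al. 2016).

## 2. THE ALGORITHM

For a scale $\theta$ and a real $t$, let $\theta^{-1}(t)$ be the smallest $y$ at which $\theta(y)$ equals the point of $[0,1]$ nearest to $t$.

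Choose scales $b_1,\dots,b_D$ and a nonempty closed convex set $\Lambda$ of probability vectors. Write

$$\theta_\lambda=\sum_m\lambda_mb_m,\qquad L(\lambda)=\inf_{Q\in\mathcal Q}L(\theta_\lambda,Q).$$

We assume that the infimum is attained for $\lambda\in\Lambda$. The formulas make sense for all $\lambda\in\mathbb R^D$, and $L(\lambda)$ is convex.

Minimizing $L(\lambda)$ would repeat the bias of ACE, because a scale is rewarded for shrinking the regions where $Y$ is hard to predict. We therefore subtract the risk that the current predictor has on the same scale. That risk is linear in $\lambda$, so the difference is still convex.

Let $I(\lambda\|\mu)=\sum_m\lambda_m\log(\lambda_m/\mu_m)$, and let $\Pi\mu$ minimize $I(\lambda\|\mu)$ over $\lambda\in\Lambda$. We call the following procedure *alternating conditional quantiles* (ACQ).

*ACQ Algorithm*

> Set $\lambda=\Pi(1/D,\dots,1/D)$ and $\eta=(\log D/T)^{1/2}$;
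>
> For $n=1$ to $T$ Do:
>
> - set $\theta_n=\theta_\lambda$, and let $Q_n$ minimize $L(\theta_n,Q)$ over $\mathcal Q$;
> - let $(a_1,\dots,a_D)$ be a subgradient of $L$ at $\lambda$;
> - set $f_n=\theta_n^{-1}(Q_n)$ and $r_m=R(b_m,f_n)$;
> - let $\mu$ be the probability vector proportional to $\lambda_m\exp\{\eta(r_m-a_m)\}$;
> - replace $\lambda$ with $\Pi\mu$;
>
> End For Loop;
>
> Return $(\hat\theta,\hat Q,\hat f)=(\theta_n,Q_n,f_n)$, with $n$ drawn uniformly from $1,\dots,T$.

On data, expectations over $(X,Y)$ become sample averages. If $\mathcal Q$ is a polyhedral class of step functions of $u$, the regression is a linear program. Its dual solution gives the regression rank scores (Gutenbrunner and Jurečková 1992), and $a_m$ is their average product with $b_m(Y)$.

For intuition, suppose that there are no ties and that $0<Q_n<1$. Then

$$r_m-a_m=E\big[(1\{Y<f_n\}-U)\,b_m(f_n)\big].$$

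The scale moves when the fitted quantiles are miscalibrated, and it stays put when they are correct.

## 3. APPLICATIONS

Our first application assumes no model. Take $\mathcal Q$ to be quantile regression on any $d$ basis functions, including the constant, and run ACQ on the ranks of the responses. By Theorem A.1, $N\log N$ passes give (1.2) in expectation, up to $C\sqrt{d/N}$, for every nondecreasing $\theta$ with values in $[0,1]$. The constant $C$ is absolute.

Next consider additive models with predictors in $[0,1]$. Let $F(y\mid x)$ be the conditional distribution function, and let

$$f^\circ(x,u)=\min\{y:F(y\mid x)\ge u\}$$

be the true conditional quantile. Let $\nu$ be a point mass or the uniform distribution on $[u_0,u_1]\subset(0,1)$. Suppose that at these levels

$$\theta^\circ\big(f^\circ(x,u)\big)=\sum_{j=1}^p\phi_j^\circ(x_j,u), \tag{3.1}$$

where $\theta^\circ$ is a scale with slope bounded away from zero and infinity. This includes (1.1). It also includes models in which each predictor changes the spread and shape of the errors.

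For an integer $s\ge1$, call a function *$s$-smooth* if its derivative of order $s-1$ is Lipschitz. Below, $\|\cdot\|^2$ is the mean square over levels and design points. For independent, identically distributed (iid) data it may also be taken over the distribution of $X$. Assumption A.1, used next, holds in particular when the conditional density of $Y$ is bounded below on $(0,1)$.

*Corollary 3.1.* Suppose that (3.1) and Assumption A.1 hold, and that the $\phi_j^\circ(\cdot,u)$ are $s$-smooth, with bounds uniform in $u$. Suppose also that either

(a) $\theta^\circ$ is $s$-smooth, or

(b) $\nu$ is uniform, (1.1) holds, and on $[u_0,u_1]$ the quantile function of $Z$ is $s$-smooth with slope bounded away from zero.

Then in each of the three designs, ACQ with the spline classes of Section A.5 and $T=\lceil N^2\log D\rceil$ satisfies

$$E\|\hat f-f^\circ\|^2=O\big(N^{-2s/(2s+1)}\big).$$

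This rate is optimal even if $\theta^\circ$ is known and the errors are normal (Stone 1985). Case (a) asks for no smoothness in $u$. Case (b) asks nothing of $\theta^\circ$ beyond the bounds on its slope. Neither asks for moments of the errors.

The transformations can be determined only up to location and scale. Call a random variable *spread* if it has a density that is positive almost everywhere on a bounded interval and zero outside it.

*Corollary 3.2.* In Corollary 3.1, let the data be iid and let $f^\circ$ be bounded away from 0 and 1. Suppose that either

(i) (1.1) holds, $\nu$ is uniform, $Z$ has a positive density, and $\sum_j\phi_j^\circ(X_j)$ is spread; or

(ii) $\nu$ is a point mass, the density of $X$ is bounded away from zero and infinity on the cube, and the terms of (3.1) can be divided into two groups whose sums are both spread.

Then there are random $a>0$ and $b$ such that, in the population norm,

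$$E\big\|\{\hat\theta(f^\circ)-b\}/a-\theta^\circ(f^\circ)\big\|^2=O\big(N^{-2s/(2s+1)}\big).$$

If in addition

$$\sum_j\operatorname{var}g_j(X_j)\le C\operatorname{var}\sum_jg_j(X_j)\quad\text{for all square integrable }g_j, \tag{3.2}$$

then $E\sum_j\operatorname{var}\{\hat\phi_j(X_j)/a-\phi_j^\circ(X_j)\}$ is of the same order, the variances being over a new $X$.

By Proposition 5.2 of Breiman and Friedman (1985), (3.2) holds whenever the conditional expectation operators between distinct predictors are compact and no nontrivial sum of centered functions $g_j(X_j)$ vanishes.

## 4. DISCUSSION

The predictors $\theta^{-1}(Q)$ do not form a convex set, and ACQ does not minimize any one criterion over them. The proof of a rate of convergence needs less than that. It needs the estimate to fit the data about as well as the truth does, on some fixed scale. Property (1.2) supplies this comparison on the true scale, although the algorithm never learns which scale that is.

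The form of the comparison matters. If a rival could also pass its fit through an arbitrary monotone function before being scored, then for a binary response the problem would include finding the best separating halfspace. That problem is NP-hard (Johnson and Preparata 1978).

The results have limits. Unlike ACE, the method requires a monotone transformation of the response. The smoothness bounds in Section 3 are taken as known. Convex programs are counted as solved exactly, and we report no numerical experiments. Without a model, the computed guarantee is for a randomly chosen iterate. Theorem 5.1 shows that a single optimal fit exists but does not compute it.

## 5. OPTIMAL TRANSFORMATIONS IN FUNCTION SPACE

### 5.1 Introduction

In this section the distribution of $(X,Y)$ is arbitrary and may be empirical. The class $\mathcal Q$ is a nonempty convex set of integrable functions of $(X,U)$. The proofs of existence and convergence rest on three facts.

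*Proposition 5.1.*

(a) For every predictor $f$, scales $\theta^k$, and probability vector $\mu$,
$$R\Big(\sum_k\mu_k\theta^k,f\Big)=\sum_k\mu_kR(\theta^k,f).$$

(b) $L$ is jointly convex in $(\theta,Q)$.

(c) $R(\theta,\theta^{-1}(Q))\le L(\theta,Q)$.

*Proof.* For nondecreasing $\theta$,

$$\rho_u(\theta(y)-\theta(z))=(u-1\{y<z\})\,(\theta(y)-\theta(z)).$$

The first factor does not involve $\theta$, which gives (a). Convexity of $\rho_u$ gives (b). For (c), $\theta(\theta^{-1}(Q))$ is the point of $[0,1]$ nearest to $Q$, so it lies between $Q$ and $\theta(Y)$. ∎

### 5.2 Existence of Optimal Transformations

*Theorem 5.1.* Suppose that $\mathcal Q$ is compact in $L_1$ and that $Q(X,U)$ has no atoms for any $Q\in\mathcal Q$. Then an optimal predictor exists.

The second condition holds for every distribution of the data if $\nu$ has no atoms and each $Q$ is strictly increasing in $u$.

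*Proof.* Following the method of Fan (1972), we use the Knaster–Kuratowski–Mazurkiewicz lemma. It says that closed subsets $C_1,\dots,C_m$ of the simplex of probability vectors have a common point, provided that every $\mu$ belongs to some $C_k$ with $\mu_k>0$.

Take pairs $(\theta^k,Q^k)$, with $\theta^k$ strictly increasing, that are dense among all pairs in the uniform and $L_1$ norms. Fix $m$. For $\mu$ in the simplex put

$$\theta^\mu=\sum_{k\le m}\mu_k\theta^k,\qquad Q^\mu=\sum_{k\le m}\mu_kQ^k,\qquad f^\mu=(\theta^\mu)^{-1}(Q^\mu).$$

Since $\theta^\mu$ is strictly increasing, $f^\mu(x,u)$ is continuous in $\mu$. By bounded convergence the sets

$$C_k=\{\mu:R(\theta^k,f^\mu)\le L(\theta^k,Q^k)\}$$

are closed. By Proposition 5.1,

$$\sum_k\mu_k\{R(\theta^k,f^\mu)-L(\theta^k,Q^k)\}\le R(\theta^\mu,f^\mu)-L(\theta^\mu,Q^\mu)\le0.$$

Hence $\mu\in C_k$ for some $k$ with $\mu_k>0$. The lemma gives a predictor $\psi_m(Q_m)$ that satisfies (1.2) against the first $m$ pairs.

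By compactness and Helly's theorem, there is a subsequence along which $Q_m\to Q^*\in\mathcal Q$ almost surely and $\psi_m\to\psi^*$ at the continuity points of a nondecreasing $\psi^*$. Since $Q^*(X,U)$ has no atoms, it is almost surely such a point. Monotonicity then gives $\psi_m(Q_m)\to\psi^*(Q^*)$ almost surely. So (1.2) holds in the limit against every $(\theta^k,Q^k)$, and by density against every pair. ∎

### 5.3 Characterization Under a Correct Model

*Theorem 5.2.* Suppose that the conditional $u$-quantile of $Y$ is unique for almost every $(x,u)$. Suppose also that $\theta^\circ(f^\circ)\in\mathcal Q$ for some strictly increasing scale $\theta^\circ$. Then $f^\circ$ is optimal, and every optimal predictor equals $f^\circ$ almost surely.

Uniqueness of the quantiles is automatic if $\nu$ has no atoms.

*Proof.* The minimizers of $t\mapsto E\rho_u(W-t)$ are the $u$-quantiles of $W$. For every scale $\theta$, $\theta(f^\circ)$ is a conditional quantile of $\theta(Y)$. Therefore $f^\circ$ satisfies (1.2), and by hypothesis it has the required form.

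If $f^*$ is optimal, apply (1.2) to the pair $(\theta^\circ,\theta^\circ(f^\circ))$. This gives $R(\theta^\circ,f^*)\le R(\theta^\circ,f^\circ)$. So $\theta^\circ(f^*)$ is almost surely a conditional quantile of $\theta^\circ(Y)$, and $f^*=f^\circ$. ∎

### 5.4 Convergence of the Alternating Method

*Theorem 5.3.* For every $\lambda\in\Lambda$ and $Q\in\mathcal Q$,

$$\frac1T\sum_{n=1}^TR(\theta_\lambda,f_n)\le L(\theta_\lambda,Q)+3\sqrt{\frac{\log D}{T}}.$$

*Proof.* Let $\lambda^n$, $a$, $r$, and $\mu$ be the vectors at pass $n$. By Proposition 5.1,

$$R(\theta_\lambda,f_n)=r\cdot\lambda,\qquad r\cdot\lambda^n\le L(\lambda^n).$$

Also $L(\lambda)\ge L(\lambda^n)+a\cdot(\lambda-\lambda^n)$. Together these give

$$R(\theta_\lambda,f_n)-L(\lambda)\le(r-a)\cdot(\lambda-\lambda^n). \tag{5.1}$$

If $D=1$, the right side is zero. Otherwise we bound its sum by the usual argument for entropic descent (Beck and Teboulle 2003).

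Since $|L(\lambda)-L(\lambda')|\le\sum_m|\lambda_m-\lambda'_m|$, we have $|a_m|\le1$. Also $0\le r_m\le1$, so the numbers $r_m-a_m$ lie in an interval of length 3. Hoeffding's lemma gives

$$\begin{aligned}I(\lambda\|\mu)-I(\lambda\|\lambda^n)&=-\eta(r-a)\cdot\lambda+\log\sum_m\lambda^n_me^{\eta(r_m-a_m)}\\&\le-\eta(r-a)\cdot(\lambda-\lambda^n)+9\eta^2/8.\end{aligned}$$

For $\lambda\in\Lambda$, projection satisfies $I(\lambda\|\Pi\mu)\le I(\lambda\|\mu)$ (Csiszár 1975). In particular $I(\lambda\|\lambda^1)\le\log D$. Summing over $n$ shows that the average of the right side of (5.1) is at most

$$\frac{\log D}{\eta T}+\frac{9\eta}{8}\le3\sqrt{\frac{\log D}{T}}.$$

Finally, $L(\lambda)\le L(\theta_\lambda,Q)$. ∎

## APPENDIX A: THE ALGORITHM ON FINITE DATA SETS

### A.1 Introduction

The data are $(X_k,Y_k)$, $k=1,\dots,N$, where $X_k$ now denotes the $k$th predictor vector. Write $L_N$ and $R_N$ for the sample versions of $L$ and $R$. Theorem 5.3 applies to them for every data set. Expectations include the random choices made by the algorithm, and all selections are taken to be measurable. The constant $C$ may change from line to line.

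### A.2 A Bound Without a Model

Here $Y$ may be any real random variable. Let $y_0<\dots<y_D$ be the distinct observed responses, and replace $y_m$ by $m/D$. Let $b_m$ rise linearly from 0 at $(m-1)/D$ to 1 at $m/D$, and let $\Lambda$ be the whole simplex. Run ACQ and return

$$\tilde f=y_{\lfloor D\hat f+V\rfloor},$$

where $V$ is one independent uniform draw from $[0,1)$. If $D=0$, return $y_0$.

*Theorem A.1.* Let the data be iid. Let $\mathcal Q$ be a linear space containing the constants, with all sections $Q(\cdot,u)$ in one linear space of dimension $d$. If $T\ge N\log N$, then for every nondecreasing $\theta:\mathbb R\to[0,1]$ and every $Q\in\mathcal Q$,

$$E\,R(\theta,\tilde f)\le L(\theta,Q)+C\sqrt{d/N},$$

where $C$ is absolute.

*Proof.* We first show that, averaging over $n$ and $V$ with the data fixed,

$$E_{n,V}R_N(\theta,\tilde f)\le L_N(\theta,Q)+3/\sqrt N. \tag{A.1}$$

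Put $w=\theta(y_D)-\theta(y_0)\le1$. If $w=0$, the left side is zero. Otherwise choose $\lambda$ so that $\theta_\lambda(m/D)=\{\theta(y_m)-\theta(y_0)\}/w$.

The loss $\rho_u(\theta_\lambda(m/D)-\theta_\lambda(z))$ is linear in $z$ between adjacent grid points, and the rounding by $V$ is unbiased. So the left side of (A.1) is $w$ times the average of $R_N(\theta_\lambda,f_n)$ on the ranked data. Theorem 5.3, applied with the rival $\{Q-\theta(y_0)\}/w$, gives (A.1).

Next, write

$$\rho_u(\theta(y)-\theta(z))=\int_0^1\big[u\,1\{\theta(z)\le t<\theta(y)\}+(1-u)\,1\{\theta(y)\le t<\theta(z)\}\big]\,dt.$$

Take $z=\tilde f(x,u)$, which is a nondecreasing function of $\hat Q(x,u)$. For fixed $u$ and $t$, each of the two events is the product of a half-line in $y$ with a set $\{g>0\}$ or $\{g\ge0\}$, where $g$ lies in the $d$-dimensional space. These products form a class of Vapnik–Chervonenkis dimension at most $Cd$.

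Let $\Delta_N$ be the largest discrepancy between empirical and true probabilities over this class. Then

$$R(\theta,\tilde f)\le R_N(\theta,\tilde f)+\Delta_N,$$

and $E\Delta_N\le C\sqrt{d/N}$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Take expectations in (A.1) and use $EL_N(\theta,Q)=L(\theta,Q)$. ∎

The order cannot be improved for $d\le N$, even for one known scale. If $X$ takes $d$ values, $Y$ is binary, and $\nu$ is concentrated at $1/2$, the excess risk is half the excess error of a classifier. Its minimax order is $\sqrt{d/N}$ (Devroye et al. 1996, Chapter 14).

For stationary ergodic data, $\Delta_N\to0$ almost surely (Adams and Nobel 2010). The same proof then gives the theorem with a remainder that tends to zero and does not depend on $(\theta,Q)$.

### A.3 Fast Rates

Let $\mathcal F_k$ be increasing $\sigma$-fields with $(X_k,Y_k)$ measurable in $\mathcal F_k$. Assume that the distribution of $Y_k$, given $X_k$ and $\mathcal F_{k-1}$, is $F(\cdot\mid X_k)$. This covers random designs, controlled designs, and Markov autoregressions. No mixing or stationarity is needed.

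Write $E_k$ for integration over $(X_k,Y_k)$ given $\mathcal F_{k-1}$, the integrand being held fixed as a function. Put

$$\|g\|^2=\frac1N\sum_kE_k\int g(X_k,u)^2\,d\nu(u).$$

If $X_k$ is included in $\mathcal F_{k-1}$, this is the norm over the design points. For iid data with $\mathcal F_k$ generated by the first $k$ observations, it is the population norm.

*Assumption A.1.* $|F(y\mid x)-u|\ge|y-f^\circ(x,u)|/K$ for all $x$, all $y\in[0,1]$, and all $u$ in the support of $\nu$.

*Assumption A.2.* The classes $\mathcal Q$ and $\Theta=\{\theta_\lambda:\lambda\in\Lambda\}$ do not depend on the data, and every $\theta\in\Theta$ has slope between $1/K$ and $K$.

The *entropy* of a class at radius $\varepsilon$ is the logarithm of the size of its smallest $\varepsilon$-net in the uniform norm. For a nonincreasing $H$ with $H(\varepsilon)\ge\log(e/\varepsilon)$, define

$$\delta_N^2=\inf_{0<\varepsilon\le1}\Big\{\varepsilon^2+\frac{H(\varepsilon)}N+\frac1{\sqrt N}\int_0^\varepsilon\sqrt{H(t)}\,dt\Big\}.$$

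Note that $\delta_N^2\ge1/N$. Define the error of approximation

$$\alpha_N=\inf_{\theta\in\Theta,\,Q\in\mathcal Q}\frac1N\sum_kE\int\big|\theta(f^\circ(X_k,u))-Q(X_k,u)\big|\,d\nu(u).$$

*Theorem A.2.* Suppose that Assumptions A.1 and A.2 hold, and that either

(a) $\Theta$ and each class $\{Q(\cdot,u):Q\in\mathcal Q\}$ have entropy at most $H$; or

(b) $\nu$ is uniform on $[u_0,u_1]$, each $Q(x,\cdot)$ has slope at least $1/K$, and $\mathcal Q$ has entropy at most $H$ as a class of functions of $(x,u)$.

If $T\ge N^2\log D$, then

$$E\|\hat f-f^\circ\|^2\le C(\alpha_N+\delta_N^2).$$

The constant depends only on $K$ and, in case (b), on $u_1-u_0$.

In (a) there is no charge for the dependence on the level. In (b) there is none for the transformation. Both cases use the following bound, of the offset type studied by Liang et al. (2015).

*Proposition A.1.* Let $\mathcal G$ be a class of functions of $x$ with values in $[0,1]$ and entropy $H_{\mathcal G}$, and let $g^\circ$ be another function with values in $[0,1]$. Suppose that $\ell(z;x,y)$ is 1-Lipschitz in $z\in[0,1]$, vanishes at $z=g^\circ(x)$, and satisfies

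$$\int\ell(z;x,y)\,F(dy\mid x)\ge c\,(z-g^\circ(x))^2$$

for some $0<c\le1$. Put $\ell_k(g)=\ell(g(X_k);X_k,Y_k)$. Then for all $\varepsilon>0$,

$$E\sup_{g\in\mathcal G}\sum_k\big\{\tfrac12E_k\ell_k(g)-\ell_k(g)\big\}\le C\Big\{N\varepsilon^2+H_{\mathcal G}(\varepsilon)+\sqrt N\int_0^\varepsilon\sqrt{H_{\mathcal G}(t)}\,dt\Big\},$$

where $C$ depends only on $c$.

*Proof.* Let

$$M(g)=\sum_k\{E_k\ell_k(g)-\ell_k(g)\},\qquad V(g)=\sum_kE_k(g-g^\circ)^2(X_k).$$

The sum to be bounded is at most $M(g)-cV(g)/2$.

We have $|\ell_k(g)|\le|g-g^\circ|(X_k)\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Successive conditioning therefore gives

$$E\exp\{tM(g)-t^2V(g)\}\le1,\qquad 0<t\le1.$$

Take $t=c/4$. It follows that the maximum of $M-cV/4$ over a smallest $\varepsilon$-net has expectation at most $4H_{\mathcal G}(\varepsilon)/c$.

If $g_0$ is the net point nearest to $g$, then $V(g_0)\le2V(g)+2N\varepsilon^2$. Hence

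$$M(g)-\tfrac c2V(g)\le\big\{M(g_0)-\tfrac c4V(g_0)\big\}+\tfrac c2N\varepsilon^2+\big\{M(g)-M(g_0)\big\}.$$

For fixed $g,g'$, the martingale $M(g)-M(g')$ has increments bounded by $2\sup|g-g'|$. By Azuma's inequality, $M$ is sub-Gaussian for the metric $2\sqrt N\sup|g-g'|$. Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8) shows that the supremum of the last term has expectation at most $C\sqrt N\int_0^\varepsilon\sqrt{H_{\mathcal G}}$. ∎

*Proof of Theorem A.2.* Fix $\theta\in\Theta$ and $Q\in\mathcal Q$. For a predictor $f$, let

$$G(f)=R_N(\theta,f)-R_N(\theta,f^\circ),$$

and let $\bar G(f)$ be obtained by applying $E_k$ to the $k$th term. Since $\rho_u$ is 1-Lipschitz, Theorem 5.3 gives

$$EG(\hat f)\le\frac1N\sum_kE\int|\theta(f^\circ)-Q|(X_k,u)\,d\nu(u)+\frac3N. \tag{A.2}$$

For $z,z^\circ\in[0,1]$ we have the identity

$$\rho_u(\theta(Y)-\theta(z))-\rho_u(\theta(Y)-\theta(z^\circ))=\int_{z^\circ}^z(1\{Y\le y\}-u)\,d\theta(y). \tag{A.3}$$

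Take its conditional expectation with $z^\circ=f^\circ$ and use Assumptions A.1 and A.2. This gives

$$\bar G(f)\ge\|f-f^\circ\|^2/(2K^2). \tag{A.4}$$

By (A.2) and (A.4), it remains to prove that

$$E\sup_f\big\{\tfrac12\bar G(f)-G(f)\big\}\le C\delta_N^2, \tag{A.5}$$

where $f$ ranges over all $\theta_1^{-1}(Q_1)$ with $\theta_1\in\Theta$ and $Q_1\in\mathcal Q$. By (A.3), $G(f)$ is a double integral over $u$ and $y$. In case (a) we hold $u$ fixed, and in case (b) we hold $y$ fixed.

*Case (a).* Fix $u$. Let $\ell$ be (A.3) divided by $K$, with $z^\circ=g^\circ(x)=f^\circ(x,u)$. It satisfies the conditions of Proposition A.1 with $c=1/(2K^3)$. For $\theta_1,\theta_2\in\Theta$,

$$|\theta_1^{-1}(t_1)-\theta_2^{-1}(t_2)|\le K\big(|t_1-t_2|+\sup|\theta_1-\theta_2|\big).$$

So the functions $f(\cdot,u)$ have entropy at most $2H(\varepsilon)$ at radius $2K\varepsilon$. Apply the proposition and integrate against $\nu$ to get (A.5).

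*Case (b).* Fix $y\in[0,1)$. The levels at which $f(x,u)\le y$ form an initial segment of $[u_0,u_1]$, with $\nu$-measure

$$g(x)=\nu\{u:Q_1(x,u)\le\theta_1(y)\}.$$

The corresponding measure for $f^\circ$ is $g^\circ(x)=\nu\{u:u\le F(y\mid x)\}$. Interchanging the integrals shows that $G(f)$ is the integral against $d\theta(y)$ of $N^{-1}\sum_k\ell_k(g)$, where

$$\ell(z;x,Y)=\int_{g^\circ(x)}^z\big\{u_0+(u_1-u_0)v-1\{Y\le y\}\big\}\,dv.$$

This function is 1-Lipschitz in $z$. Its conditional mean is a quadratic in $z$ with second derivative $u_1-u_0$, minimized over $[0,1]$ at $g^\circ(x)$. So Proposition A.1 applies with $c=(u_1-u_0)/2$.

Changing $Q_1$ and the number $\theta_1(y)$ by at most $\varepsilon$ changes $g$ by at most $2K\varepsilon/(u_1-u_0)$. At that radius, the class of all functions $\nu\{u:Q_1(\cdot,u)\le t\}$, $0\le t\le1$, therefore has entropy at most $2H(\varepsilon)$. Apply the proposition and integrate against the probability measure $d\theta$ to get (A.5). ∎

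For the norm over the design points, the random choice of iterate can be avoided. Take the $f_n$ nearest to the mean $\bar f$ of the iterates. Its squared error is at most $2\|f_n-\bar f\|^2+2\|\bar f-f^\circ\|^2$, which is at most twice the average squared error of the iterates.

### A.4 Recovery of the Transformations

Now let $\|\cdot\|$ be the population norm. Let $\theta^\circ$ be a scale with slope at most $K$ such that $\theta^\circ(f^\circ)$ is not constant.

*Assumption A.3.* There is a $\gamma>0$ such that, for all $\theta\in\Theta$ and $Q\in\mathcal Q$,

$$\|\theta(f^\circ)-Q\|\ge\gamma\min_{a,b}\|\theta(f^\circ)-a\theta^\circ(f^\circ)-b\|.$$

This is an eigenvalue gap for the ACE problem with response $f^\circ(X,U)$ and predictors $(X,U)$. Under a correct model that problem has no residual error, so the bias of ACE does not arise in it.

*Theorem A.3.* Suppose that Assumptions A.2 and A.3 hold, that $1/K\le f^\circ\le1-1/K$, and that $|Q|\le K$ on $\mathcal Q$. For every $\theta\in\Theta$ and $Q\in\mathcal Q$ there are $a\ge K^{-2}$ and $b$ with

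$$\big\|\{\theta(f^\circ)-b\}/a-\theta^\circ(f^\circ)\big\|+\big\|(Q-b)/a-\theta^\circ(f^\circ)\big\|\le C\|\theta^{-1}(Q)-f^\circ\|,$$

where $C$ depends only on $K$ and $\gamma$.

*Proof.* Put $f=\theta^{-1}(Q)$. Where $0\le Q\le1$, we have $Q=\theta(f)$, so $|\theta(f^\circ)-Q|\le K|f-f^\circ|$. Elsewhere $f$ is 0 or 1, so $|f-f^\circ|\ge1/K$, while $|\theta(f^\circ)-Q|\le K+1$. Thus

$$\|\theta(f^\circ)-Q\|\le K(K+1)\|f-f^\circ\|.$$

Let $a,b$ attain the minimum in Assumption A.3. The function $\theta-K^{-2}\theta^\circ$ is nondecreasing, so its covariance with $\theta^\circ$, both evaluated at $f^\circ$, is nonnegative. Hence $a\ge K^{-2}$. Assumption A.3 and the triangle inequality complete the proof. ∎

We verify Assumption A.3 by a compactness argument like that of Breiman and Friedman (1985, Section 5.2).

*Proposition A.2.* Let $S_1,S_2$ be independent and spread, and let $W=S_1+S_2$. There is a $\gamma>0$ such that, for all square integrable $h,g_1,g_2$,

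$$\|h(W)-g_1(S_1)-g_2(S_2)\|\ge\gamma\min_{a,b}\|h(W)-aW-b\|.$$

*Proof.* Let $p_1,p_2,p_W$ be the densities, and let $P_ih=E[h(W)\mid S_i]$. The operator

$$h\mapsto E\big[h(W)1\{p_2(S_2)\le M\}\mid S_1\big]$$

has squared Hilbert–Schmidt norm at most

$$M\iint\frac{p_1(s)p_2(w-s)}{p_W(w)}\,ds\,dw.$$

This is $M$ times the length of the support of $W$. By Cauchy–Schwarz, the operator differs from $P_1$ in norm by at most $\Pr\{p_2(S_2)>M\}^{1/2}$. Hence $P_1$ is compact, and so is $P_2$.

Let $h$ have mean zero. By independence, its squared distance from the sums $g_1(S_1)+g_2(S_2)$ is $(h,h-Bh)$, where $B=P_1^*P_1+P_2^*P_2$. On mean-zero functions $B$ is compact, self-adjoint, and of norm at most one. The squared distance is therefore at least a positive multiple of the squared distance from $h$ to the eigenspace of $B$ for the eigenvalue 1.

A member of that eigenspace satisfies $h(s_1+s_2)=g_1(s_1)+g_2(s_2)$ almost everywhere on an open rectangle. The convolution $p_W$ is lower semicontinuous and positive inside its support, so $h$ is locally integrable there. Fixing a typical value of one variable shows the same for $g_1$ and $g_2$. The mixed derivative of the equation, in the sense of distributions, gives $h''=0$. So $h$ is affine. ∎

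### A.5 Proofs of the Corollaries

Let $B_0,\dots,B_{N+s-1}$ be the B-splines of degree $s$ on $[0,1]$ with knots at the multiples of $1/N$. Let $\mathcal S_s$ consist of the splines $\sum_lc_lB_l$ whose coefficient differences satisfy

$$|\Delta^jc_l|\le KN^{-j},\qquad 0\le j\le s.$$

Here $K$ is a sufficiently large multiple of the bounds in the hypotheses.

The $j$th derivative of such a spline has B-spline coefficients $N^j\Delta^jc_l$, so it is bounded by $K$. Hence $\mathcal S_s$ has entropy at most $C\varepsilon^{-1/s}$, uniformly in $N$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Each $s$-smooth function in the hypotheses is within $C/N$ of a member of $\mathcal S_s$: take as coefficients its values at $l/(N+s-1)$.

Let $\Theta_s$ consist of the members of $\mathcal S_s$ with $N\Delta c_l\ge1/K$, $\theta(0)=0$, and $\theta(1)=1$. The sums $\sum_{l\ge m}B_l$ are nondecreasing. After affine normalization, those with $1\le m\le N+s-1$ are scales $b_m$, and $\Theta_s=\{\theta_\lambda:\lambda\in\Lambda\}$ for a polytope $\Lambda$. If $\theta^\circ$ is $s$-smooth, normalizing its approximation gives, for large $N$, a member of $\Theta_s$ within $C/N$ of it.

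*Proof of Corollary 3.1.* In case (a), take $\Theta=\Theta_s$. If $\nu$ is uniform, divide the levels into $N$ equal cells. Let $\mathcal Q$ consist of the functions that, on each cell or at the single level, equal $\sum_j\phi_j(x_j)$ with $\phi_j\in\mathcal S_s$. When (1.1) is assumed, use instead $\sum_j\phi_j(x_j)+q(u)$, with $q$ constant on cells and $|q|\le K$.

The function $\theta^\circ(f^\circ(x,u))$ is monotone in $u$ with values in $[0,1]$. Freezing it on each cell therefore costs at most $1/N$ in $L_1(\nu)$. Thus $\alpha_N\le C/N$, and Theorem A.2(a) applies with $H(\varepsilon)=C\varepsilon^{-1/s}$.

In case (b), take $\Theta=\Theta_1$. Let $\mathcal Q$ consist of the functions $\sum_j\phi_j(x_j)+q(u)$, where $\phi_j\in\mathcal S_s$, and $q$ is a member of $\mathcal S_s$ with $N\Delta c_l\ge1/K$, transferred to $[u_0,u_1]$. Again $\alpha_N\le C/N$, and Theorem A.2(b) applies with the same $H$.

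In both cases, $\varepsilon=N^{-s/(2s+1)}$ gives $\delta_N^2\le CN^{-2s/(2s+1)}$. ∎

*Proof of Corollary 3.2.* In case (i), $\theta^\circ(f^\circ)=S_1+S_2$, where $S_1=\sum_j\phi_j^\circ(X_j)$ and $S_2$ is the $U$-quantile of $Z$. These variables are independent and spread. Each $Q$ is a function of $X$ plus a function of $U$. Conditioning on $(S_1,S_2)$ turns it into a function $g_1(S_1)+g_2(S_2)$ and does not increase its distance from $\theta(f^\circ)$. Proposition A.2 gives Assumption A.3, with $\gamma$ independent of $N$.

In case (ii), replace the distribution of $X$ by the uniform distribution. This changes all norms by bounded factors and preserves null sets. The two partial sums become independent and remain spread, so the same argument applies.

Theorem A.3 and Corollary 3.1 now give the rate for $\hat\theta$ and for $(\hat Q-b)/a-\theta^\circ(f^\circ)$. The squared norm of the latter is at least

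$$\operatorname{var}\sum_j\{\hat\phi_j(X_j)/a-\phi_j^\circ(X_j)\}.$$

Inequality (3.2) gives the rate for the components. ∎

## REFERENCES

Adams, T. M., and Nobel, A. B. (2010), "Uniform Convergence of Vapnik–Chervonenkis Classes Under Ergodic Sampling," *The Annals of Probability*, 38, 1345–1367.

Balabdaoui, F., Henzi, A., and Looser, L. (2024), "Estimation and Convergence Rates in the Distributional Single Index Model," arXiv:2310.13973.

Beck, A., and Teboulle, M. (2003), "Mirror Descent and Nonlinear Projected Subgradient Methods for Convex Optimization," *Operations Research Letters*, 31, 167–175.

Box, G. E. P., and Cox, D. R. (1964), "An Analysis of Transformations," *Journal of the Royal Statistical Society*, Ser. B, 26, 211–252.

Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, 80, 580–598.

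Chiappori, P.-A., Komunjer, I., and Kristensen, D. (2015), "Nonparametric Identification and Estimation of Transformation Models," *Journal of Econometrics*, 188, 22–39.

Colling, B., and Van Keilegom, I. (2019), "Estimation of Fully Nonparametric Transformation Models," *Bernoulli*, 25, 3762–3795.

Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *The Annals of Probability*, 3, 146–158.

Devroye, L., Györfi, L., and Lugosi, G. (1996), *A Probabilistic Theory of Pattern Recognition*, New York: Springer.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016), "Of Quantiles and Expectiles: Consistent Scoring Functions, Choquet Representations and Forecast Rankings," *Journal of the Royal Statistical Society*, Ser. B, 78, 505–562.

Fan, K. (1972), "A Minimax Inequality and Applications," in *Inequalities III*, ed. O. Shisha, New York: Academic Press, pp. 103–113.

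Gneiting, T. (2011), "Quantiles as Optimal Point Forecasts," *International Journal of Forecasting*, 27, 197–207.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022), "Omnipredictors," in *Innovations in Theoretical Computer Science*.

Gutenbrunner, C., and Jurečková, J. (1992), "Regression Rank Scores and Regression Quantiles," *The Annals of Statistics*, 20, 305–330.

Horowitz, J. L. (1996), "Semiparametric Estimation of a Regression Model With an Unknown Transformation of the Dependent Variable," *Econometrica*, 64, 103–137.

Horowitz, J. L., and Mammen, E. (2007), "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models With Unknown Link Functions," *The Annals of Statistics*, 35, 2589–2619.

Hothorn, T., Kneib, T., and Bühlmann, P. (2014), "Conditional Transformation Models," *Journal of the Royal Statistical Society*, Ser. B, 76, 3–27.

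Hu, L., Tian, K., and Yang, C. (2024), "Omnipredicting Single-Index Models With Multi-Index Models," arXiv:2411.13083.

Johnson, D. S., and Preparata, F. P. (1978), "The Densest Hemisphere Problem," *Theoretical Computer Science*, 6, 93–107.

Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. (2011), "Efficient Learning of Generalized Linear and Single Index Models With Isotonic Regression," in *Advances in Neural Information Processing Systems*, 24.

Kalai, A. T., and Sastry, R. (2009), "The Isotron Algorithm: High-Dimensional Isotonic Regression," in *Conference on Learning Theory*.

Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Liang, T., Rakhlin, A., and Sridharan, K. (2015), "Learning With Square Loss: Localization Through Offset Rademacher Complexity," in *Conference on Learning Theory*.

Linton, O., Sperlich, S., and Van Keilegom, I. (2008), "Estimation of a Semiparametric Transformation Model," *The Annals of Statistics*, 36, 686–718.

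Mu, Y., and He, X. (2007), "Power Transformation Toward a Linear Regression Quantile," *Journal of the American Statistical Association*, 102, 269–279.

Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *The Annals of Statistics*, 13, 689–705.

Tibshirani, R. (1988), "Estimating Transformations for Regression via Additivity and Variance Stabilization," *Journal of the American Statistical Association*, 83, 394–405.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Ye, J., and Duan, N. (1997), "Nonparametric $n^{-1/2}$-Consistent Estimation for the General Transformation Models," *The Annals of Statistics*, 25, 2682–2717.
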